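# How Many Blocks Does a Block Model Need to Find a Core?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic block model when it is fitted by likelihood to the sparse core-periphery graphs of Naik, Caron and Rousseau. We show that there is a threshold in the number $k$ of blocks, located at the iterated logarithm $\log^*N$ of the number of nodes. In the power-law case, the fitted blocks contain a dense core if and only if $k\ge\log^*N-O(1)$. They recover the true core, and the edge probabilities, if and only if $k-\log^*N\to\infty$. For the gamma process the threshold is $\frac12\log^*N$. For fixed $k$ we show that the fitted blocks of a power-law graph are degree shells, and we find their sizes with exact constants.

## 1 Introduction

Large networks are often summarised by dividing their nodes into a few groups. One division of lasting interest separates a tightly connected *core* from a loosely connected *periphery* [3]. The standard model-based way of finding it is to fit a stochastic block model [9] with two blocks [18].

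Naik, Caron and Rousseau [12] gave the notion an asymptotic meaning: a core is a dense subgraph of a sparse graph. They constructed graphs with such a core from exchangeable random measures [5, 13], and compared their method with the two-block model. They remarked that the latter cannot produce power-law degrees, and that it tends to sort nodes by degree.

A block model need not be true in order to be useful. With many blocks it acts as a histogram, and for smooth graphons it is consistent however slowly the number of blocks grows [16]. This raises a question. Does a block model fitted to the graphs of [12] find a core in their sense, and how many blocks does it need?

We make three contributions. Firstly, we show that no fixed number of blocks is enough, and we locate the threshold up to an additive constant. The result holds for a general class of sparse exchangeable graphs. Secondly, for the model of [12], we show that the same threshold governs the recovery of the true core. Finally, we determine what is fitted when the number of blocks is fixed. With two blocks, the fitted core is too large by a power of $\log N$, and almost none of its nodes are core nodes.

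Section 2 describes the graphs and the fitting procedure, and Section 3 states the results. Section 4 relates them to earlier work. Section 5 shows that they apply to posterior inference. The proofs of the results of Section 3 are in Appendix A.

**Notations.** Limits are taken as the size parameter $\alpha$ tends to infinity, and the symbols $O,o,\Theta,\sim$ are meant almost surely. We write $\log_+=\max(\log,0)$, and $\log^*x$ for the number of logarithms needed to bring $x$ to $1$ or below. We set $\ell(p,q)=-p\log q-(1-p)\log(1-q)$ and $h(p)=\ell(p,p)$.

## 2 Block Models for Networks with Core-Periphery Structure

### 2.1 A generic model for sparse graphs

Let $(w_i,\theta_i)$ be the points of a Poisson process with mean measure $\rho(dw)d\theta$. Here $\theta_i\ge0$, and $\rho$ is a $\sigma$-finite measure on a Euclidean space. Let $W$ be a symmetric measurable function with values in $[0,1]$. Given the points, distinct $i$ and $j$ are joined ($z_{ij}=1$) independently with probability $p_{ij}=W(w_i,w_j)$. Loops play no part in the fit, so we set $z_{ii}=p_{ii}=0$.

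The graph $G_\alpha$ consists of the points with $\theta_i\le\alpha$, with isolated points removed [5, 15]. It has vertex set $V$, with $N=|V|$ nodes, degrees $d_i$ and total degree $M=\sum_i d_i$. Define
$$\mu(w)=\int W(w,y)\rho(dy),\qquad \nu(\varepsilon)=\rho\{\mu>\varepsilon\},\qquad \overline W=\int\mu\,d\rho .$$
Our assumption is a regular variation condition of the kind used in [6].

**Assumption A.** We have $\int(\mu+\mu^2)\,d\rho<\infty$. Moreover there is $A>0$ such that, as $\varepsilon\to0$, either $\nu(\varepsilon)\sim A\varepsilon^{-\sigma}$ with $\sigma\in(0,1)$, or $\nu(\varepsilon)\sim A\log(1/\varepsilon)$. In the second case we set $\sigma=0$.

Under this assumption $M\sim\overline W\alpha^2$ and $N/\alpha\to\infty$, so the graph is sparse (Lemma A.2).

### 2.2 The core-periphery model

In the model of [12] we have $w\in\mathbb R_+^K$ with $K\ge2$, and $W(x,y)=1-e^{-2\langle x,y\rangle}$. The weights are $w=w_0(\beta_1,\dots,\beta_K)$, where $w_0$ has intensity
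$$\rho_0(dw_0)=\frac{w_0^{-1-\sigma}e^{-\tau w_0}}{\Gamma(1-\sigma)}\,dw_0 .$$
Given $w_0$, the scores are independent, with $\beta_1\sim\mathrm{Ber}(1-e^{-w_0})$ and $\beta_l\sim\mathrm{Gamma}(a_l,b_l)$ for $l\ge2$. The case $K>2$ adds overlapping communities. The core is $\mathcal C=\{i\in V:w_{i1}>0\}$. We take $\tau>0$ and $\sigma\in[0,1)$, which is the range of $\sigma$ for which the graph is sparse.

### 2.3 Definitions

Let $\mathcal B=(B_1,\dots,B_{k'})$ be a partition of $V$ into non-empty blocks, of sizes $n_1\le\dots\le n_{k'}$. Put
$$e_{rs}=\sum_{i\in B_r,\,j\in B_s}z_{ij},\qquad q_{rs}=\frac{e_{rs}}{n_rn_s}.$$
For $i\in B_r$ and $j\in B_s$, the fitted edge probability is $\hat p_{ij}=q_{rs}$. The *loss* of $\mathcal B$ is
$$\Phi(\mathcal B)=\sum_{i,j\in V}\ell(z_{ij},\hat p_{ij})=\sum_{r,s}n_rn_s\,h(q_{rs}).$$
Any other matrix of block probabilities gives a loss at least as large. Apart from negligible diagonal terms, $-\Phi/2$ is the profile log-likelihood of the block model.

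**Definition 2.1 (Fit).** A *$k$-fit* is a partition into at most $k$ blocks whose loss is within $\alpha^2/\log\alpha$ of the minimum over all such partitions.

The tolerance lets us treat maximum likelihood and Bayesian methods together (Section 5).

**Definition 2.2 (Dense core [12]).** A family of sets $U\subseteq V$ with $|U|\to\infty$ is a *dense core* if $U$ spans $\Theta(|U|^2)$ edges.

We measure the quality of a partition by
$$D(\mathcal B)=\frac1M\sum_{i,j\in V}|\hat p_{ij}-p_{ij}|,\qquad \mathrm{Err}(\mathcal B)=\sum_r\min\big(|B_r\cap\mathcal C|,\,|B_r\setminus\mathcal C|\big).$$
The second quantity is the number of misclassified nodes when each block is labelled as core or periphery in the best possible way.

## 3 Core Detection Properties

Define the threshold
$$k^*=\begin{cases}\log^*\alpha&\sigma\in(0,1),\\ \tfrac12\log^*\alpha&\sigma=0.\end{cases}$$
Replacing $\alpha$ by $N$ changes $k^*$ by $O(1)$. We also need the iterated logarithms
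$$\begin{aligned}&\Lambda_1=(1-\sigma)\log\alpha,&&\Lambda_{j+1}=\log\Lambda_j&&(\sigma>0),\\ &\Lambda_1=\log\log\alpha,&&\Lambda_{j+1}=\log\log\Lambda_j&&(\sigma=0),\end{aligned}$$
stopped at the first term below $3$.

Throughout, $k=k_\alpha\geq 1$ satisfies $k=o(\alpha)$. The results hold almost surely, simultaneously for all choices of fits and along all sequences $\alpha\to\infty$. We begin with the generic model.

**Theorem 3.1.** *Suppose that Assumption A holds, and let $\mathcal B$ be a $k$-fit.*

1. *If $k-k^*\to-\infty$, then $\Lambda_k\to\infty$, and eventually every block has at least $\alpha e^{c\Lambda_k}$ nodes, for a constant $c>0$. No union of blocks is a dense core. The smallest block spans a fraction $1-o(1)$ of the edges, and $D(\mathcal B)\to2$.*
2. *If $k-k^*=O(1)$, then for every $\eta>0$ some union of blocks is a dense core that eventually spans a fraction at least $1-\eta$ of the edges. However, $\liminf D(\mathcal B)>0$.*
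3. *If $k-k^*\to\infty$, then such dense cores again exist, and $D(\mathcal B)\to0$.*

The value $2$ is the worst possible limit of $D$. Every sequence has a subsequence in one of the three regimes. Hence a dense core is found if and only if $k-k^*$ is bounded below, and the fit is consistent if and only if $k-k^*\to\infty$. In the first regime the fit also misses any community structure, as one block holds nearly all the edges.

We now turn to the true core.

**Theorem 3.2.** *The model of Section 2.2 satisfies Assumption A with the same $\sigma$, and $|\mathcal C|\sim\lambda\alpha$, where $\lambda=\int(1-e^{-w_0})\rho_0(dw_0)$. For a $k$-fit $\mathcal B$:*

1. *if $k-k^*\to-\infty$, then eventually $\mathrm{Err}(\mathcal B)=|\mathcal C|$;*
2. *if $k-k^*=O(1)$, then $\liminf\mathrm{Err}(\mathcal B)/|\mathcal C|>0$;*
3. *if $k-k^*\to\infty$, then $\mathrm{Err}(\mathcal B)/|\mathcal C|\to0$.*

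Below the threshold, no labelling of the blocks does better than placing every node in the periphery. The next theorem shows what the blocks are used for instead. For $\sigma>0$ let
$$\gamma=\frac{\sigma}{1-\sigma},\qquad c_*=A\Big(\frac{A\gamma}{\overline W}\Big)^{\gamma}.$$

**Theorem 3.3.** *Suppose that Assumption A holds with $\sigma\in(0,1)$, and fix $k\ge2$. A $k$-fit eventually has exactly $k$ blocks, and $n_k\sim N$. For $1\le r<k$, with $P_r=\Lambda_{k-1}\Lambda_{k-2}\cdots\Lambda_{k-r}$,*
$$n_r\sim c_*\,\alpha\,P_r^{\gamma},\qquad \frac1M\sum_{i\in B_{r+1}\cup\dots\cup B_k}d_i\sim\frac1{P_r}.$$
*Moreover, $B_r$ differs by $o(n_r)$ nodes from the set of the $n_r$ nodes of highest degree.*

The blocks are therefore degree shells, each much larger than all the earlier ones together. For example, when $k=3$,
$$n_1\sim c_*\alpha(\log\log\alpha)^\gamma,\qquad n_2\sim c_*\alpha\big((1-\sigma)\log\alpha\,\log\log\alpha\big)^\gamma .$$
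The case $k=2$ is the model used for core detection in [18].

**Corollary 3.3.1.** *Consider the model of Section 2.2 with $\sigma\in(0,1)$, and let $B_1$ be the smaller block of a $2$-fit. Then $|\mathcal C\setminus B_1|=o(|\mathcal C|)$ and $|B_1|=o(N)$, but*
$$\frac{|B_1\cap\mathcal C|}{|B_1|}\sim\frac{\lambda}{c_*((1-\sigma)\log\alpha)^{\gamma}},\qquad q_{11}\sim\frac{\overline W}{c_*^2((1-\sigma)\log\alpha)^{2\gamma}} .$$

Sensitivity and specificity both tend to one. So does the area under the ROC curve of the binary classification, which is the criterion used for the comparisons in [12]. That criterion does not reveal that the fitted core is sparse and consists almost entirely of periphery nodes.

The intuition for $\sigma>0$ is as follows. An edge end in a block of size $\alpha e^u$ adds about $2u$ to the loss. The $\alpha e^u$ nodes of highest degree hold all but about $e^{-u/\gamma}$ of the edge ends. At bounded loss per edge, the next block can therefore have log-size about $e^{u/\gamma}$, and no more. The log-sizes form a tower of exponentials, which must reach $\log(N/\alpha)$. This takes $\log^*\alpha$ steps, and only the remaining blocks are free to describe other structure.

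## 4 Discussion

That block models split heterogeneous networks by degree is a well-known observation of Karrer and Newman [10], and it motivated degree correction. Zhao, Levina and Zhu [19] give conditions for the consistency of block model criteria under degree-corrected models. Barucca and Lillo [1] compare the likelihood of a degree-based split with that of a planted split. Vazquez [14] shows that the uncorrected model prefers a hub-leaf cut to a community cut on a deterministic scale-free graph. We are not aware of earlier work that finds the global optimum on sparse exchangeable graphs, or the number of blocks absorbed by the degrees.

The closest positive results concern block models with a growing number of blocks. Choi, Wolfe and Airoldi [7] introduced the control of the likelihood uniformly over partitions that we use in Lemma A.1. Wolfe and Olhede [16] prove consistency of profile likelihood for Hölder graphons bounded away from zero, under restrictions on the block sizes. Borgs, Chayes, Cohn and Ganguly [4] allow heavy tails, using least squares, the cut norm and degree sorting. These results concern graphons on a probability space, and none requires a minimal rate of growth of $k$. Theorem 3.1 shows that such a rate appears for likelihood fits to sparse exchangeable graphs, and identifies it.

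Guarantees for core recovery in other models, and by other criteria, are given in [11] and [17]. The tower of scales behind our threshold is reminiscent of unbounded search [2], although we use no result from that area.

## 5 Posterior Inference

Block models are often fitted by sampling labels. We consider two conditional laws for a labelling $V\to\{1,\dots,k\}$ given $G_\alpha$, both based on the usual likelihood over pairs $i<j$.

- The first is the posterior under independent uniform priors on the labels and the block probabilities.
- The second is the law of the labels when the block proportions and probabilities maximise the marginal likelihood. This is the law that the algorithm of [18] approximates.

**Proposition 5.1.** *Suppose that Assumption A holds and $k\le\sqrt\alpha$. Almost surely, for large $\alpha$, both laws give probability at least $1-\exp(-\alpha^2/(3\log\alpha))$ to the set of $k$-fits.*

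*Proof.* Let $-\Phi^\circ/2$ be the profile log-likelihood over pairs $i<j$. Block $r$ contributes to $\Phi-\Phi^\circ$ an amount equal to $n_r^2$ times a mutual information: that between $z_{ij}$ and $1_{i=j}$, for a uniform pair in $B_r^2$. This amount is at most $n_r^2h(1/n_r)$, so
$$0\le\Phi-\Phi^\circ\le N(1+\log N).$$
Next, $\int_0^1q^e(1-q)^{n-e}dq$ lies between $e^{-nh(e/n)}/(n+1)$ and $e^{-nh(e/n)}$. In both cases, therefore, the normalising constant is at least $k^{-N}(N^2+1)^{-k^2}e^{-\min\Phi/2}$. The labellings that are not fits have total weight at most
$$\exp\Big(-\tfrac12\min\Phi-\frac{\alpha^2}{2\log\alpha}+N(1+\log N)\Big).$$
The claim follows since $N=\alpha^{1+\sigma+o(1)}$ by Lemma A.2. ∎

## 6 Conclusions

We have determined how many blocks a likelihood-based block model needs in order to find a core in a sparse exchangeable graph. The answer is unbounded, but it grows extremely slowly. For the core-periphery model, the same threshold decides whether the true core is recovered.

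Our results concern near-optimal partitions, and do not say whether a given algorithm reaches one. They do not cover degree-corrected block models, whose likelihood lacks the term that produces the shells. It would also be of interest to find the rate at which the errors vanish as $k-k^*$ grows.

## Appendix A: Proofs

### A.1 Notation and laws of large numbers

Sums and counts over points are restricted to $\theta_i\le\alpha$, and isolated points have $d_i=0$. Let $\mu_i=\mu(w_i)$ and $I_\delta=\{i:\theta_i\le\alpha,\ \mu_i>\delta\}$. We write $o_\delta(\alpha^2)$ for a quantity $X$ with $\lim_{\delta\to0}\limsup_\alpha|X|/\alpha^2=0$. Auxiliary constants can be taken rational, so a single event of probability one suffices for all the arguments.

Let $T(n)$ be the fraction of $M$ held by the nodes other than the $\lfloor n\rfloor$ nodes of highest degree. For a partition, define
$$v_r=\frac1M\sum_{i\in B_r}d_i,\qquad t_r=\sum_{s>r}v_s,\qquad m_r=\sum_{s\le r}n_s,\qquad \bar d_r=\frac{Mv_r}{n_r}=\sum_sn_sq_{rs}.$$
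Note that $t_r\ge T(m_r)$.

Apply the strong laws for means and for U-statistics with integrable kernel [8] to the i.i.d. pieces $\{n-1<\theta\le n\}$ of the process. Together with monotonicity in $\alpha$, they give
$$\frac1\alpha\sum_if(w_i)\to\int f\,d\rho,\qquad \frac1{\alpha^2}\sum_{i\ne j}f(w_i,w_j)\to\iint f\,d\rho\,d\rho\tag{A.1}$$
for fixed non-negative integrable $f$.

**Lemma A.1.** *Fix $\delta>0$ and let $k=o(\alpha)$. Uniformly over partitions $(B_r)$ of $I_\delta$ into at most $k$ classes,*
$$\sum_{r,s}\Big|\sum_{i\in B_r,\,j\in B_s}(z_{ij}-p_{ij})\Big|=o(\alpha^2).$$

*Proof.* Condition on the points, and consider the first $n$ points with $\mu_i>\delta$, ordered by $\theta_i$. Fix $t\in(0,1)$, a labelling with $\lceil tn\rceil$ labels, and a sign for each pair of labels. By Hoeffding's inequality, the signed sum exceeds $2tn^2$ with probability at most $e^{-4t^2n^2}$. There are at most $n^n2^{\lceil tn\rceil^2}$ choices, so the union bound is summable in $n$. We conclude by the Borel–Cantelli lemma and $|I_\delta|\sim\nu(\delta)\alpha$. ∎

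**Lemma A.2.** *Under Assumption A the following hold.*

*(a) Uniformly in $i$, $d_i=(1+o(1))\alpha\mu_i+o(\alpha)$. In particular $I_\delta\subseteq V$ eventually. Moreover $M\sim\overline W\alpha^2$ and $\sum_id_i^2=O(\alpha^3)$.*

*(b) If $\sigma>0$ then $\log(N/\alpha)\sim\sigma\log\alpha$. If $\sigma=0$ then $\log(N/\alpha)=\Theta(\log\log\alpha)$.*

*(c) Let $x=x_\alpha\to\infty$. If $\sigma>0$ and $x\le\alpha^{\sigma/2}$, then $T(x\alpha)\sim(x/c_*)^{-1/\gamma}$. If $\sigma=0$ and $x\le\sqrt{\log\alpha}$, then $\log T(x\alpha)\sim-x/A$.*

*Proof.* Put $\varepsilon_\alpha=(\log\alpha)^2/\alpha$. Call a point *heavy* if $\mu_i>\varepsilon_\alpha$, and *light* otherwise. By the Mecke formula, expected sums over points can be computed by giving a point of weight $w$ a Poisson$(\alpha\mu(w))$ number of neighbours.

*Heavy points.* Fix $\eta>0$. Consider the points with $\theta_i\le n+1$ and $\mu_i>\varepsilon_{n+1}$ whose number of neighbours in $[0,n]$ or in $[0,n+1]$ lies outside $(1\pm\eta)n\mu_i$. By Chernoff's bound, their expected number is $O(n^2e^{-c\log^2n})$, which is summable. By monotonicity between integers, $d_i\sim\alpha\mu_i$ uniformly over heavy points.

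*Light points.* For $\alpha\in[a/2,a]$ with $a=2^n$, the sum of $d_i^2+\alpha\mu_i$ over light points is at most the same sum taken at size $a$ over $\mu_i\le\varepsilon:=\varepsilon_{a/2}$. The latter has mean at most
$$a^2(a\varepsilon+2)\int_0^\varepsilon\nu(t)\,dt=O(a^{1+\sigma}\log^5a).$$
Markov's inequality and the Borel–Cantelli lemma give
$$\sum_{i\text{ light}}(d_i^2+\alpha\mu_i)=O(\alpha^{1+\sigma}\log^7\alpha).\tag{A.2}$$
With (A.1), this proves (a).

*Counts.* We have $|I_\varepsilon|\sim\alpha\nu(\varepsilon)$ uniformly over $\nu(\varepsilon)\ge1$. Indeed, $|I_\varepsilon|$ can be represented as the number of points of a unit-rate planar Poisson process in $[0,\alpha]\times[0,\nu(\varepsilon)]$. Chernoff's bound is summable over a geometric grid of such rectangles, and the counts are monotone. By (A.2), $N$ exceeds the number of heavy points by $O(\alpha^{1+\sigma}\log^7\alpha)$. This gives (b).

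Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be the ordered values of the $\mu_i$. Inverting the counts shows that, as $j/\alpha\to\infty$,
$$\mu_{(j)}\sim\Big(\frac j{A\alpha}\Big)^{-1/\sigma}\quad(\sigma>0),\qquad \log\mu_{(j)}\sim-\frac j{A\alpha}\quad(\sigma=0).$$
Now $MT(n)$ is the smallest total degree left after removing $\lfloor n\rfloor$ points. Hence, uniformly in $n$,
$$MT(n)=(1+o(1))\,\alpha\sum_{j>n}\mu_{(j)}+O(\alpha^{1+\sigma}\log^7\alpha).$$
For $n=x\alpha$, the sum is asymptotic to $\alpha A\gamma(x/A)^{-1/\gamma}$ if $\sigma>0$, and equals $\alpha e^{-(1+o(1))x/A}$ if $\sigma=0$. The error term is negligible in the stated ranges, which proves (c). ∎

From (A.1), Lemma A.1 with one class, and $M\sim\overline W\alpha^2$, we obtain
$$\sum_{i,j\in V}p_{ij}\sim M,\qquad\sum_{(i,j)\notin I_\delta^2}(p_{ij}+z_{ij})=o_\delta(\alpha^2).\tag{A.3}$$

Let $\Psi(x)=e^x$ if $\sigma>0$, and $\Psi(x)=\exp(e^x)$ if $\sigma=0$, so that $\Lambda_j=\Psi(\Lambda_{j+1})$. By Lemma A.2 there is a constant $C\ge2$ such that eventually
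$$\begin{aligned}&\Lambda_1/C\le\log(N/\alpha)\le C\Lambda_1,\\ &T(\alpha e^u)\ge1/\Psi(Cu)&&\text{for } C\le u\le\Lambda_1/C,\\ &T(\alpha e^u)\le1/\Psi(u/C)&&\text{for } u\ge C.\end{aligned}\tag{A.4}$$
The last bound extends beyond the range of Lemma A.2(c), after enlarging $C$, because $T$ is non-increasing and vanishes at $N$.

For $L\ge3$, let $j(L)$ be the number of terms $\Lambda_j\ge L$. Then
$$j(3)=k^*+O(1),\qquad j(3)-\log^*L\le j(L)\le j(3),\qquad\Lambda_{j(L)}\le\Psi(L).\tag{A.5}$$
Below, $L_0$ is a large constant depending only on $C$.

### A.2 Loss and block sizes

Define $\chi(\mathcal B)=\sum_rv_r\log_+(n_r/\alpha)$. As the blocks are ordered by size, for $0\le r<k'$ we have
$$T(m_r)\log_+(n_{r+1}/\alpha)\le t_r\log_+(n_{r+1}/\alpha)\le\chi(\mathcal B).\tag{A.6}$$
Let $H_j$ consist of the $\lfloor\alpha e^{3C\Lambda_j}\rfloor$ nodes of highest degree, or of all the nodes if there are fewer. By (A.4), $H_1=V$.

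**Lemma A.3.** *The following hold, with constants that do not depend on $\mathcal B$, $j$ or $J$.*

*(a) Every partition satisfies $\chi(\mathcal B)\le\Phi(\mathcal B)/M+O(1)$.*

*(b) Let $\Lambda_j\ge L_0$. Suppose that $H_j$ is divided into $J$ blocks, with block probabilities giving loss $\Phi_0$ on $H_j^2$. Then some partition of $V$ into at most $J+j-1$ blocks has loss at most $\Phi_0+O(\alpha^2/\Lambda_j)$.*

*(c) If $j\le k$ and $\Lambda_j\ge L_0$, then every $k$-fit has $\chi(\mathcal B)=O(\Lambda_j)$.*

*Proof.* (a) Since $q_{rs}\le\min(1,\bar d_r/n_s)$,
$$\log(1/q_{rs})\ge\log_+(n_s/\bar d_r)\ge\log_+(n_s/\alpha)-\bar d_r/\alpha .$$
Multiplying by $e_{rs}$ and summing gives $\Phi\ge M\chi-\alpha^{-1}\sum_rn_r\bar d_r^{\,2}$. By convexity, $\sum_rn_r\bar d_r^{\,2}\le\sum_id_i^2=O(\alpha^3)$.

(b) Add the blocks $H_i\setminus H_{i+1}$ for $i<j$. By (A.4), the $i$-th of these holds a fraction at most $1/\Psi(3\Lambda_{i+1})\le\Lambda_i^{-3}$ of $M$. Give the pairs in $H_i^2\setminus H_{i+1}^2$ probability $e^{-7C\Lambda_i}$. Their loss is at most
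$$2M\Lambda_i^{-3}\cdot7C\Lambda_i+2\alpha^2e^{6C\Lambda_i}e^{-7C\Lambda_i}=O(\alpha^2\Lambda_i^{-2}).$$
As $\Lambda_i\ge2\Lambda_{i+1}$, these terms sum to $O(\alpha^2/\Lambda_j)$.

(c) Use (b) with $J=1$ and probability $e^{-7C\Lambda_j}$, for which $\Phi_0=O(\alpha^2\Lambda_j)$. Then apply (a). ∎

The next lemma shows that a small value of $\chi$ forces a tower of block sizes.

**Lemma A.4.** *Suppose that $\Lambda_j\ge L_0$ and $\chi(\mathcal B)\le\Lambda_j^2$. Then $k'\ge j$, and*
$$m_{k'-i+1}\ge\alpha e^{\Lambda_i/(2C)}\qquad\text{for } 1\le i\le j.$$

*Proof.* For $i=1$ this is (A.4), as $m_{k'}=N$. Assume the bound for some $i<j$. Put $r=k'-i\ge0$ and $y=\Lambda_{i+1}/(2C)$, and suppose that $m_r<\alpha e^y$. By (A.4),
$$T(m_r)\ge1/\Psi(\Lambda_{i+1}/2)\ge\Lambda_i^{-1/2}.$$
Since $\Lambda_j\le\Lambda_{i+1}\le\log\Lambda_i$, inequality (A.6) gives
$$\log\frac{m_{r+1}}\alpha\le\log2+\max\big(y,\ \Lambda_i^{1/2}\log^2\Lambda_i\big)<\frac{\Lambda_i}{2C}$$
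when $L_0$ is large. This contradicts the bound for $i$. Hence $m_r\ge\alpha e^y$, and in particular $r\ge1$. ∎

Write $\bar d(i)$ for the mean degree of the block containing $i$.

**Lemma A.5.** *If $D(\mathcal B)\to0$, then $\sum_{i\in V}|d_i-\bar d(i)|=o(\alpha^2)$.*

*Proof.* We have $\bar d(i)=\sum_j\hat p_{ij}$, so it suffices to bound $\sum_i|\sum_j(z_{ij}-p_{ij})|$. By (A.3), we may restrict both sums to $I_\delta$ at a cost of $o_\delta(\alpha^2)$. Then apply Lemma A.1 to the two classes given by the sign of the inner sum. ∎

### A.3 Proof of Theorem 3.1

**Part 1.** By (A.5), $\Lambda_k\to\infty$. By Lemma A.3(c), $\chi=O(\Lambda_k)$. Lemma A.4 with $j=k$ then gives $k'=k$ and $n_1\ge\alpha e^{\Lambda_k/(2C)}$. Any non-empty union of blocks thus has many more than $\alpha$ nodes and $O(\alpha^2)$ edges, so it is not a dense core.

If $k\ge2$, the same lemma gives $n_2\ge m_2/2\ge\frac12\alpha e^{\Lambda_{k-1}/(2C)}$. By (A.6), $t_1=O(\Lambda_k/\Lambda_{k-1})\to0$. Hence $B_1$ spans a fraction at least $1-2t_1\to1$ of the edges.

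Finally, $\max\hat p_{ij}\le M/n_1^2\to0$. Splitting the pairs according to whether they lie in $I_\delta^2$, we get $\sum\min(p_{ij},\hat p_{ij})=o(\alpha^2)$ from (A.3). Since $\sum\hat p_{ij}=M\sim\sum p_{ij}$, it follows that $D\to2$.

**Part 2.** Take $j=\min(k,j(L_0))$. By (A.5), $\Lambda_j$ is bounded, so $\chi\le\chi_0$ for a constant $\chi_0$. We claim that there is a constant $C_1$ such that, for every $L\ge1$, eventually
$$\#\{r:n_r\le\alpha e^L\}\le\log^*L+C_1.\tag{A.7}$$
Put $L'=L_1+4CL$, where $L_1\ge L_0+\chi_0$ is a large constant. Apply Lemma A.4 with $i=j=j(L')$. The index $r=k'-j(L')+1$ is at most $\log^*L'+O(1)$, by (A.5). Therefore
$$n_r\ge\frac{m_r}r\ge\alpha e^L\cdot\frac{e^{L'/(4C)}}{\log^*L'+O(1)}>\alpha e^L$$
if $L_1$ is large. This proves (A.7).

The union of the blocks counted in (A.7) has $O(\alpha)$ nodes. It holds a fraction at least $1-\chi_0/L$ of $M$, so it spans a fraction at least $1-2\chi_0/L$ of the edges. For large $L$ it is the required dense core.

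Suppose now that $D\to0$ along a subsequence. Choose $\varepsilon_0<1/4$ such that $\nu(\varepsilon^2)>\nu(\varepsilon)$ for all $\varepsilon\le\varepsilon_0$, and put $\varepsilon_l=\varepsilon_0^{3^l}$. For each fixed $l$, there are $\Theta(\alpha)$ nodes with $\mu_i\in(\varepsilon_l^2,\varepsilon_l]$. By Lemmas A.2(a) and A.5, some block then has mean degree in $[\alpha\varepsilon_l^2/2,\,2\alpha\varepsilon_l]$.

These intervals are disjoint. Taking $l=1,\dots,J$ gives $J$ distinct blocks, each of size at most $2M/(\alpha\varepsilon_J^2)\le\alpha e^{O(3^J)}$. For large $J$ this contradicts (A.7).

**Part 3.** Let $\mathcal E_\delta$ be the integral of $h(W)$ over $\{\mu>\delta\}^2$, and let $\mathcal E=\sup_\delta\mathcal E_\delta$.

*Lower bound.* Fix $\eta\in(0,1/4)$ and set $p'_{ij}=\eta+(1-2\eta)\hat p_{ij}$. Then $\ell(z_{ij},p'_{ij})\le\ell(z_{ij},\hat p_{ij})+4\eta$. The difference $\ell(z_{ij},p'_{ij})-\ell(p_{ij},p'_{ij})$ is $z_{ij}-p_{ij}$ times a bounded factor that is constant on pairs of blocks. By Lemma A.1, its sum over $I_\delta^2$ is $o(\alpha^2)$. Pinsker's inequality gives
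$$\ell(p_{ij},p'_{ij})\ge h(p_{ij})+2(p_{ij}-\hat p_{ij})^2-4\eta .$$
Sum over $I_\delta^2$, use (A.1), and let $\eta\to0$. We obtain
$$\Phi(\mathcal B)\ge\alpha^2\mathcal E_\delta+2\sum_{i,j\in I_\delta}(p_{ij}-\hat p_{ij})^2-o(\alpha^2).\tag{A.8}$$

*Upper bound.* Fix $L\ge L_0$ and let $j=j(L)$. By (A.5), $|H_j|\le x\alpha$ with $x=e^{3C\Psi(L)}$. Choose $\delta$ with $\nu(2\delta)>x$. By Lemma A.2(a), eventually $H_j\subseteq I_\delta$.

The set $\{\mu>\delta\}$ has finite measure. Truncating $W$ away from $0$ and $1$ and approximating in $L^1$, we find a symmetric step function $Q$ on $\{\mu>\delta\}^2$ with
$$\iint\ell(W,Q)\,d\rho\,d\rho\le\mathcal E_\delta+1/L.$$
It has values in $(0,1)$ and is based on a finite number $J$ of cells.

Divide $H_j$ according to these cells. By Lemma A.1 and (A.1), the loss of $Q$ on $I_\delta^2$, and hence on $H_j^2$, is at most $\alpha^2(\mathcal E_\delta+1/L+o(1))$. Eventually $J+j-1\le k$, so Lemma A.3(b) gives
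$$\limsup\Phi(\mathcal B)/\alpha^2\le\mathcal E_\delta+O(1/L).$$
This is finite, so $\mathcal E<\infty$ by (A.8). Letting $L\to\infty$ gives $\limsup\Phi(\mathcal B)/\alpha^2\le\mathcal E$.

*Consistency.* Fix $\delta'$, and let $\delta\to0$ in (A.8). This shows that the sum of $(p_{ij}-\hat p_{ij})^2$ over $I_{\delta'}^2$ is $o(\alpha^2)$. By the Cauchy–Schwarz inequality, so is the sum of $|p_{ij}-\hat p_{ij}|$. Outside $I_{\delta'}^2$, the sum of the $p_{ij}$ is $o_{\delta'}(\alpha^2)$ by (A.3). The same is then true of the $\hat p_{ij}$, whose total is $M$. Hence $D\to0$.

*Dense core.* The union of the blocks with mean degree at least $\delta\alpha$ has $O(\alpha)$ nodes. By Lemma A.5, for any $x>0$, the total degree outside it is at most
$$\sum_i\min(\bar d(i),\delta\alpha)\le\sum_i\min(d_i,\delta\alpha)+o(\alpha^2)\le x\delta\alpha^2+MT(x\alpha)+o(\alpha^2).$$
This is an arbitrarily small fraction of $M$ if we take $x$ large and then $\delta$ small. ∎

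### A.4 Proof of Theorem 3.2

**Assumption A.** The vector $\bar w=\int w\,\rho(dw)$ has finite positive entries, and $\int|w|^2\rho(dw)<\infty$. From $x-x^2/2\le1-e^{-x}\le x$ we get $\mu(w)\le2\langle w,\bar w\rangle$, and $\mu(w)\sim2\langle w,\bar w\rangle$ as $w\to0$. The upper bound gives the integrability condition. As $\mu$ increases along rays, it is bounded away from zero outside any neighbourhood of the origin.

The core has finite mass $\lambda$, so it does not affect the asymptotics of $\nu$. On the periphery, $2\langle w,\bar w\rangle=w_0Y$, where $Y=2\sum_{l\ge2}\bar w_l\beta_l$ is independent of $w_0$. There $w_0$ has intensity $e^{-w_0}\rho_0(dw_0)$.

- If $\sigma>0$, the mass that this intensity gives to $(t,\infty)$ is bounded by $t^{-\sigma}/(\sigma\Gamma(1-\sigma))$, and asymptotic to it as $t\to0$. Dominated convergence gives Assumption A with $A=\mathbb E[Y^\sigma]/(\sigma\Gamma(1-\sigma))$.
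- If $\sigma=0$, that mass is $\log_+(1/t)+O(1)$. As $\mathbb E|\log Y|<\infty$, Assumption A holds with $A=1$.

Finally, $|\mathcal C|\sim\lambda\alpha$ follows from (A.1), since $I_\delta\subseteq V$ eventually for every $\delta>0$.

**Part 1.** By Theorem 3.1, every block eventually has more than $2|\mathcal C|$ nodes.

**Part 3.** Fix $\eta\in(0,1/2)$. Call a node *bad* if $0<w_{i1}<\eta$ or $|w_i|>1/\eta$. There are at most $(\epsilon(\eta)+o(1))\alpha$ bad nodes, where $\epsilon(\eta)\to0$ as $\eta\to0$. We can form $\mathrm{Err}(\mathcal B)$ disjoint pairs $(i,i')$, each consisting of a core node $i$ and a periphery node $i'$ in the same block. Discard the pairs that contain a bad node.

The set $\mathcal Y=\{y:y_1\ge1,\ |(y_2,\dots,y_K)|\le\eta^2/4\}$ has positive finite measure, and its points eventually all lie in $V$. For a remaining pair, and $l\ne i$ with $w_l\in\mathcal Y$,
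$$p_{il}\ge1-e^{-2\eta}\ge\eta,\qquad p_{i'l}\le\eta/2,\qquad\hat p_{il}=\hat p_{i'l}.$$
Consequently
$$M\,D(\mathcal B)\ge\big(\mathrm{Err}(\mathcal B)-(\epsilon(\eta)+o(1))\alpha\big)\cdot\frac\eta2\cdot(\rho(\mathcal Y)-o(1))\alpha .$$
As $D\to0$, we get $\limsup\mathrm{Err}(\mathcal B)/\alpha\le\epsilon(\eta)$. Now let $\eta\to0$.

**Part 2.** Suppose that, along a subsequence, a union $U$ of blocks differs from $\mathcal C$ by $o(\alpha)$ nodes. We will lower the loss by order $\alpha^2$, by moving core nodes of low degree to another block.

*The blocks of $U$.* By (A.7), boundedly many blocks have size at most $(\lambda+1)\alpha$, and these include the blocks of $U$. Pass to a further subsequence along which $n_s/\alpha$ converges in $[0,\infty]$ for each such index $s$. Call a block *negligible* if the limit is zero. The negligible blocks have $o(\alpha)$ nodes in total, and every other block has at least $c_0\alpha$ nodes, for some $c_0>0$.

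Choose $\delta$ with $\rho\{w_1>0,\ \mu\le\delta\}<c_0/4$. Then at least half of each non-negligible block of $U$ lies in $I_\delta$. Such a block therefore has mean degree at least $c_1\alpha$, for some $c_1>0$, and at most $M/(c_0\alpha)=O(\alpha)$.

*The destination.* Let $B_b$ be the first block with more than $L\alpha$ nodes, where $L>\lambda+1$ is a constant. It exists by (A.7), since $N/\alpha\to\infty$. Also $m_{b-1}=O(\alpha)$, so $n_b=O(\alpha)$ by (A.4) and (A.6). Take $L$ so large that
$$\bar d_b\le c_1\alpha/8,\qquad q_{bs}\le\frac M{Lc_0\alpha^2}\le\frac14\quad\text{for every non-negligible }s.$$

*The nodes to be moved.* Let $\eta$ be small. The constants below do not depend on $\eta$. Considering scores $\beta_l\le1$ and $w_0\le\eta/(2\sum_l\bar w_l)$ shows that $\rho\{w_1>0,\ \mu\le\eta\}\ge c\eta^{1-\sigma}$ for some $c>0$. All but $o(\alpha)$ of these points lie in the boundedly many non-negligible blocks of $U$. One such block $B_r$ therefore contains a set $R$ of $\lceil\eta^2\alpha\rceil$ nodes, each of degree at most $2\eta\alpha$.

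Move $R$ to $B_b$. Keep the block probabilities that do not involve $b$, and define the others symmetrically by
$$q'_{bs}=\begin{cases}1/2&s\text{ negligible},\\ q_{bb}+2\eta^3q_{rb}+\eta^6q_{rr}&s=b,\\ q_{bs}+\eta^3q_{rs}&\text{otherwise.}\end{cases}$$
These are all at most $1/2$. Pairs between $B_b\cup R$ and a negligible block now have loss $o(\alpha^2)$. The other ordered pairs are of three kinds.

- *Edges.* An edge that avoids $R$ does not lose probability. An edge that meets $R$ keeps at least $\eta^6$ times its probability. The loss increases by at most $24\eta\alpha|R|\log(1/\eta)$.
- *Non-edges that avoid $R$.* The function $\ell(0,\cdot)$ is $2$-Lipschitz on $[0,1/2]$. The loss increases by at most $2(2\eta^3n_b\bar d_r+\eta^6n_b^2)=O(\eta\alpha|R|)$.
- *Non-edges that meet $R$.* Their new loss is at most $4|R|(\bar d_b+O(\eta^2\alpha))$. As $\ell(0,q)\ge q$, their old loss was at least $|R|(\bar d_r-2\eta\alpha-o(\alpha))$.

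The total change in the loss is at most
$$\alpha|R|\big(-c_1/2+O(\eta\log(1/\eta))\big)+o(\alpha^2).$$
For small fixed $\eta$, this is eventually below $-c_1\eta^2\alpha^2/4$. No block has been added, so $\mathcal B$ is not a $k$-fit, a contradiction. ∎

### A.5 Proof of Theorem 3.3 and Corollary 3.3.1

By Theorem 3.1 and its proof, there are exactly $k$ blocks, $n_1/\alpha\to\infty$ and $\chi=O(\Lambda_k)$. Put $u_r=\log(n_r/(c_*\alpha))$.

**Step 1: rough bounds.** We show by downward induction that
$$u_r\ge(\gamma-o(1))\Lambda_{k-r+1}\qquad(2\le r\le k).\tag{A.9}$$
For $r=k$, use $n_k\ge N/k$ and $\log(N/\alpha)\sim\gamma\Lambda_1$. Suppose that (A.9) holds for $r+1$. Then (A.6) gives $T(kn_r)=O(\Lambda_k/\Lambda_{k-r})$. If $kn_r>\alpha^{1+\sigma/2}$, then (A.9) is immediate. Otherwise Lemma A.2(c) gives $u_r\ge\gamma(\Lambda_{k-r+1}-\log\Lambda_k)-O(1)$, which suffices as $r\ge2$.

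**Step 2: an expression for the loss.** Let $\pi_{rs}=e_{rs}/M$, and write $\mathrm{Ent}$ for Shannon entropy. Since $q(1-q)\le-(1-q)\log(1-q)\le q$, any partition satisfies
$$\frac\Phi M=2\sum_rv_ru_r+\log\frac{c_*^2\alpha^2}M+\mathrm{Ent}(\pi)+1-\sum_{r,s}\pi_{rs}\vartheta_{rs},\qquad0\le\vartheta_{rs}\le q_{rs}.$$

Now hold $B_1,\dots,B_{r-1}$ fixed and write $t=t_{r-1}$. Consider divisions of the remaining nodes into $k-r+1$ blocks, each much larger than $\alpha$. All the $q_{ls}$ then tend to zero, so
$$\frac\Phi M=\Phi_1+2\sum_{l\ge r}v_lu_l+\Delta+o(t),\qquad0\le\Delta\le2t\,\mathrm{Ent}(v_r/t,\dots,v_k/t),\tag{A.10}$$
where $\Phi_1$ does not depend on the division. Here $\Delta$ is the conditional entropy of a pair of labels drawn from $\pi$, given that pair with the labels $r,\dots,k$ merged. The bound on $\Delta$ is subadditivity of conditional entropy.

**Step 3: exact sizes.** Put $P_0=1$. We prove by induction on $r=1,\dots,k-1$ that $n_r\sim c_*\alpha P_r^\gamma$ and $t_r\sim1/P_r$. Assume this for smaller indices, so that $t\sim1/P_{r-1}$.

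We build a competitor. Sort the remaining nodes by decreasing degree, and cut the list after position $\lceil c_*\alpha P_l^\gamma\rceil$ for each $l=r,\dots,k-1$. Primes will refer to this division. By Lemma A.2, and since $\log P_{l+1}\sim\Lambda_{k-l}$ for $l<k-1$,
$$t'_l\le\frac{1+o(1)}{P_l},\qquad u'_r=\gamma\log P_r+o(1),\qquad u'_{l+1}\sim\gamma\Lambda_{k-l}\qquad(r\le l<k).$$
In particular $t'_r=o(t)$, so $\Delta'=o(t)$. Also $t'_lu'_{l+1}\le(\gamma+o(1))/P_{l-1}$, which is $o(t)$ for $l>r$. Hence
$$\sum_{l\ge r}v'_lu'_l\le tu'_r+\sum_{l=r}^{k-1}t'_lu'_{l+1}\le t\big(\gamma\log P_r+\gamma+o(1)\big).$$

The tolerance $\alpha^2/\log\alpha$ is $o(Mt)$, because $P_{r-1}=O((\log\log\alpha)^2)$. Comparing the fit with the competitor in (A.10) therefore gives
$$tu_r+t_r(u_{r+1}-u_r)\le\sum_{l\ge r}v_lu_l\le t\big(\gamma\log P_r+\gamma+o(1)\big).\tag{A.11}$$
This implies $u_r\le\gamma\log P_r+O(1)=o(\Lambda_{k-r})$. By (A.9), $u_{r+1}-u_r\ge(\gamma-o(1))\Lambda_{k-r}$.

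Write $n_r=c_*\alpha(yP_r)^\gamma$ and $t_r=\xi/P_r$. Dividing (A.11) by $\gamma t$ yields
$$\log y+(1-o(1))\,\xi\le1+o(1).\tag{A.12}$$
Thus $y$ is bounded above, and Lemma A.2(c) applies at $kn_r$. From $t_r\ge T(kn_r)$ we get $\xi\ge(k^{-1/\gamma}-o(1))/y$. By (A.12), $y$ is then bounded away from zero.

It follows that $m_{r-1}=o(n_r)$, so $m_r\sim n_r$. The bound $t_r\ge T(m_r)$ now improves to $\xi\ge(1-o(1))/y$. But $\log y+1/y\ge1$, with equality only at $y=1$. So (A.12) forces $y\to1$ and $\xi\to1$, completing the induction. As $m_{k-1}=o(N)$, we also have $n_k\sim N$.

**Step 4: degree shells.** Step 3 shows that $t_r\sim T(m_r)$. Suppose that, along a subsequence, $B_1\cup\dots\cup B_r$ omits at least $\epsilon m_r$ of the $m_r$ nodes of highest degree, for some $\epsilon\in(0,1)$. It then contains as many nodes of lower rank. With $s=\lceil\epsilon m_r\rceil$,
$$t_r\ge T(m_r-s)+T(m_r+s)-T(m_r)\sim\big((1-\epsilon)^{-1/\gamma}+(1+\epsilon)^{-1/\gamma}-1\big)T(m_r).$$
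The factor exceeds $1$ by strict convexity, a contradiction. Since $m_{r-1}=o(n_r)$, Theorem 3.3 follows. ∎

**Proof of Corollary 3.3.1.** Take $k=2$, so that $n_1\sim c_*\alpha\Lambda_1^\gamma=o(N)$ and $t_1\to0$. By Lemma A.2(a), only $o(\alpha)$ nodes of $I_\delta$ lie outside $B_1$. The number of core nodes outside $I_\delta$ is at most $(\rho\{w_1>0,\ \mu\le\delta\}+o(1))\alpha$, and this mass tends to zero with $\delta$. Hence $|B_1\cap\mathcal C|\sim\lambda\alpha$. Finally $e_{11}\sim M\sim\overline W\alpha^2$, which gives $q_{11}$. ∎
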